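\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{\bfseries Equivariant geometric convolutions as orbit sums:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:}
Gregory, Hogg, Blum-Smith, Arias, Wong and Villar characterize the linear maps between
tensor-valued images on a periodic grid that commute with translations and with the
symmetries of the cube: they are the contracted convolutions with isotropic filters.
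We derive this theorem from one identity. A matrix unit, summed over the symmetry group
of the grid, equals convolution with a one-pixel filter summed over the symmetry group of
the cube. Sums of the first kind span the equivariant maps and sums of the second kind
span the isotropic filters, so both implications follow together. The proof needs no
kernel constraint, dimension count or uniqueness lemma. It treats odd and even grids
alike, which closes a gap in the original argument, and it also characterizes the layers
built from small filters.

\section{Introduction}

A fluid simulation stores a density, a velocity or a stress at every point of a grid.
When the coordinate axes are turned, the grid points move and the stored components mix.
A learned model of such data should give the same physical prediction in either frame,
that is, it should be \emph{equivariant}.

The \textsl{GeometricImageNet} of Gregory et al.\ \cite{gregory} achieves this by
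convolving tensor images with tensor filters and contracting indices. The main theorem of
that paper says that the construction is complete: filters fixed by the symmetries of the
cube produce all the equivariant linear layers and no others.

The proofs we know begin with an unknown equivariant map, extract a kernel from it, and
work out the condition that the kernel satisfies. On a grid of even sidelength a further
step is needed, because opposite faces of a full-size filter wrap onto the same pixels
and the map no longer determines the filter.

We begin instead with the most elementary linear map, which reads one component at one
pixel and writes it to one component at another. Adding up its translates gives a
convolution. Adding up the rotations and reflections as well makes the filter isotropic.
These sums span both of the spaces that the theorem compares, and so the spaces are equal.

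\paragraph{Contribution:}
What is offered here is the proof; the theorem belongs to \cite{gregory}.
Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:objects} fixes notation.
Section~\ref{sec:equivariant} states the theorem, for all dimensions, sidelengths,
tensor orders and parities, together with an extension to small filters.
Section~\ref{sec:layers} relates the proof to the way layers are built.
Appendix~\ref{app:proofs} contains the proofs, which rely on no outside result, and
Appendix~\ref{app:related} compares them with the earlier ones.

\section{Related work}\label{sec:related}

Group convolutions and steerable filters were brought into deep learning by Cohen and
Welling \cite{cw16,cw17}. Kondor and Trivedi \cite{kt} showed, for scalar fields and
compact groups, that equivariant linear layers must be convolutions. The shortest earlier
argument we know for vector and tensor fields is that of Weiler et al.\
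\cite[Lemma~1 and Theorem~2]{weiler}, which derives a constraint on a two-point kernel.
It is written for $\mathbb R^3$ but adapts to the grid, and we take it as the proof to
improve on. The same method is used for homogeneous spaces in \cite{cgw}, following Mackey
\cite{mackey}, and recently for groupoids in \cite{ibort}. Dudar and Semenov \cite{dudar}
give an elementary treatment of the kernel constraint on a single patch, with the
convolutional form assumed.

Our tool, averaging over a finite group, is classical; see \cite[\S2.2]{serre} for its use
on linear maps. The closest precedent for our argument is the description of
permutation-equivariant matrices by orbits of matrix entries, found in
\cite[Ch.~V]{wielandt} and applied to neural networks in \cite{ravanbakhsh,maron}.
Averaging has also been used to construct, analyze and regularize equivariant layers
\cite{vdpol,elesedy,berndt} and to solve the steerable kernel constraint \cite{veefkind}.
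Gregory et al.\ themselves compute their filters by averaging, although their proof does
not use it. We claim none of these ideas. The step we have not seen elsewhere is to match
the orbit sums of maps with the orbit sums of filters, and to use this match as the whole
proof.

\section{Geometric Objects and Geometric Images}\label{sec:objects}

The objects below are those of \cite{gregory}. Fix integers $d,N\ge1$. Let $B_d$ be the
symmetry group of the $d$-cube, that is, the group of $d\times d$ signed permutation
matrices.

\subsection{Geometric objects}

\begin{definition}[tensors]
For an order $k\ge0$ and a parity $p=\pm1$, let $\T_{d,k,p}$ be
$(\mathbb R^d)^{\otimes k}$, with $g\in B_d$ acting by
$g\cdot v=\det(g)^{(1-p)/2}\,g^{\otimes k}v$.
Orders add and parities multiply under $\otimes$. We write $[v]_I$ for the component with
multi-index $I\in\{1,\dots,d\}^k$, and $\langle u,v\rangle=\sum_I[u]_I[v]_I$.
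\end{definition}

\begin{definition}[contraction]
The linear map $\iota_k:\T_{d,2k+k',p}\to\T_{d,k',p}$ is given by
$[\iota_k(t)]_J=\sum_I[t]_{I,I,J}$, where $I$ has length $k$ and $J$ has length $k'$.
\end{definition}

For $u,v\in\T_{d,k,p}$ and $w\in\T_{d,k',p'}$ we have
\begin{equation}\label{eq:basic}
\langle g^{-1}\cdot u,v\rangle=\langle u,g\cdot v\rangle,\qquad
g\cdot(v\otimes w)=(g\cdot v)\otimes(g\cdot w),\qquad
\iota_k(u\otimes v\otimes w)=\langle u,v\rangle\,w .
\end{equation}
The first holds because $\pm g^{\otimes k}$ is orthogonal, the second because parities
multiply, and the third by the definition of $\iota_k$.

\subsection{Geometric images and operations}

\begin{definition}[images and filters]
Let $X=(\mathbb Z/N\mathbb Z)^d$ be the set of \emph{pixels}. An \emph{image} is a
function $A:X\to\T_{d,k,p}$, and images form the vector space $\A_{N,d,k,p}$.
For odd $M=2m+1$, let $Q=\{-m,\dots,m\}^d\subset\mathbb Z^d$ be the set of
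\emph{offsets}. A \emph{filter} of sidelength $M$ is a function $C:Q\to\T_{d,k,p}$, and
filters form the vector space $\F_{M,d,k,p}$.
\end{definition}

In \cite{gregory} the space of filters is called $\A_{M,d,k,p}$ and its indices are
shifted to run from $0$ to $M-1$. We write $t\,\delta_z$ for the image or filter that
equals $t$ at $z$ and vanishes elsewhere.

\begin{definition}[geometric convolution]
The convolution of an image $A$ with a filter $C$ is the image
\[
(A*C)(x)=\sum_{a\in Q}A(x-a)\otimes C(a),
\]
with $x-a$ computed modulo $N$. For $A\in\A_{N,d,k,p}$ and $C\in\F_{M,d,k+k',pp'}$ we
contract at each pixel and put
\[
f_C(A)=\iota_k(A*C)\in\A_{N,d,k',p'} .
\]
\end{definition}

The formula shows that $f_C(A)$ is linear in $A$ and linear in $C$.

\section{Functions of geometric images and equivariance}\label{sec:equivariant}

\begin{definition}[the group and its actions]\label{def:action}
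The group $G_{N,d}=X\rtimes B_d$ consists of the pairs $h=(\tau,g)$ with $\tau\in X$ and
$g\in B_d$, multiplied by $(\tau,g)(\tau',g')=(\tau+g\tau',gg')$. It moves pixels by
$hx=gx+\tau$. The actions of $G_{N,d}$ on images and of $B_d$ on filters are defined by
\[
(h\cdot A)(hx)=g\cdot A(x),\qquad (g\cdot C)(ga)=g\cdot C(a).
\]
\end{definition}

\begin{remark}
In \cite{gregory}, images are rotated about the center $c=\frac{N-1}{2}(1,\dots,1)$ of the
array. That motion is $x\mapsto gx+(c-gc)$, and every entry of $c-gc$ is $0$ or $N-1$.
It therefore differs from ours by a lattice translation. Once the translations are
included, both conventions generate the same transformations of images.
\end{remark}

\begin{definition}[equivariance and isotropy]
A function $f$ between spaces of images is \emph{$G_{N,d}$-equivariant} if
$f(h\cdot A)=h\cdot f(A)$ for all $h\in G_{N,d}$ and all $A$. A filter $C$ is
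\emph{$B_d$-isotropic} if $g\cdot C=C$ for all $g\in B_d$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{gregory}}]\label{thm:main}
Let $M=N$ if $N$ is odd and $M=N+1$ if $N$ is even. For a function
$f:\A_{N,d,k,p}\to\A_{N,d,k',p'}$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is linear and $G_{N,d}$-equivariant;
\item[(ii)] $f=f_C$ for some $B_d$-isotropic $C\in\F_{M,d,k+k',pp'}$.
\end{enumerate}
\end{theorem}

The printed statement in \cite{gregory} interchanges the two cases for $M$. This is a
misprint: it makes $M$ always even, while convolution is defined there only for odd $M$.
The values above are those of \cite[Proposition~1]{gregory}, from which the original proof
takes its filter. Appendix~\ref{app:original} gives details.

The same proof handles filters of any odd size. Say that $f$ is \emph{$m$-local} if, for
every pixel $x$, the value $f(A)(x)$ depends only on the values $A(x-a)$ with
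$a\in\{-m,\dots,m\}^d$.

\begin{proposition}\label{prop:local}
Let $m\ge0$ and let $H$ be a subgroup of $B_d$. A function
$f:\A_{N,d,k,p}\to\A_{N,d,k',p'}$ is linear, $m$-local and $(X\rtimes H)$-equivariant
exactly when $f=f_C$ for some $C\in\F_{2m+1,d,k+k',pp'}$ that is fixed by $H$.
\end{proposition}

Every function is $m$-local once $2m+1\ge N$. Taking $H$ trivial then recovers
\cite[Proposition~1]{gregory}, the case of translations alone.

\section{\textsl{GeometricImageNet} layers}\label{sec:layers}

The layers in \cite{gregory} are linear combinations of convolutions whose filters are
averages of one-pixel filters over $B_d$. Up to scale, these are the filters
$\widetilde D$ that appear in our proof, so the recipe for building layers also explains
why no layer is missed. With $m=1$ and $H=B_d$, Proposition~\ref{prop:local} says that the
$3\times3$ filters used in practice give every equivariant linear map with that receptive
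field.

As an example, let $d=2$ and consider maps from scalars to vectors. Start from the filter
$D=e_1\delta_{e_1}$, which holds the vector $e_1$ at the offset $e_1$. Summing over the
eight elements of $B_2$ gives
\[
\widetilde D=2\sum_{j=1}^2\bigl(e_j\delta_{e_j}-e_j\delta_{-e_j}\bigr),
\qquad
f_{\widetilde D}(A)(x)=-2\sum_{j=1}^2\bigl(A(x+e_j)-A(x-e_j)\bigr)\,e_j .
\]
This is a multiple of the centered-difference gradient.

\section{Discussion}

The theorem asserts that two vector spaces coincide, and the proof shows that they have a
common spanning set. Filters are only ever turned into maps, never recovered from them.
For this reason it does not matter whether different filters define the same map, and the
parity of $N$ plays no role.

The method has a narrower range than the kernel method. It sums over the whole symmetry
group and divides by its order, so it does not apply as written to an infinite lattice or
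to continuous Euclidean motions. For those settings see \cite{weiler,cgw}.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We first record the classical averaging principle.

\begin{lemma}\label{lem:sum}
Let a finite group $\Gamma$ act linearly on a real vector space spanned by a set $S$.
Then the orbit sums $\widetilde s=\sum_{\gamma\in\Gamma}\gamma\cdot s$, for $s\in S$,
span the subspace of fixed vectors.
\end{lemma}

\begin{proof}
Acting by $\Gamma$ permutes the terms of $\widetilde s$, so $\widetilde s$ is fixed.
If $u=\sum c_s\,s$ is fixed, then $|\Gamma|\,u=\widetilde u=\sum c_s\,\widetilde s$.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
For odd $M\ge N$, the linear $G_{N,d}$-equivariant maps
$\A_{N,d,k,p}\to\A_{N,d,k',p'}$ are exactly the maps $f_C$ with
$C\in\F_{M,d,k+k',pp'}$ a $B_d$-isotropic filter.
\end{theorem*}

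\begin{proof}
Let $G_{N,d}$ act on linear maps by $(h\cdot f)(A)=h\cdot f(h^{-1}\cdot A)$, so that the
fixed maps are the equivariant ones. Given a pixel $y$, an offset $a$, and tensors
$v\in\T_{d,k,p}$ and $w\in\T_{d,k',p'}$, define a map and a filter by
\[
E(A)=\langle A(y),v\rangle\,w\,\delta_{y+a},\qquad D=(v\otimes w)\,\delta_a .
\]
The filters $D$ span all filters. Since $M\ge N$, every pixel is $y+a$ for some offset
$a$, so the maps $E$ include all matrix units and span all linear maps. By
Lemma~\ref{lem:sum}, the sums $\widetilde E$ over $G_{N,d}$ span the equivariant linear
maps, and the sums $\widetilde D$ over $B_d$ span the isotropic filters. As $f_C$ is
linear in $C$, it suffices to prove
\begin{equation}\label{eq:key}
\boxed{\ \widetilde E=f_{\widetilde D}\ }
\end{equation}
for every choice of $y,a,v,w$.

For $h=(\tau,g)$, Definition~\ref{def:action} gives
$(h^{-1}\cdot A)(y)=g^{-1}\cdot A(hy)$ and $h(y+a)=hy+ga$. Together with
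\eqref{eq:basic}, this yields
\begin{equation}\label{eq:move}
(h\cdot E)(A)=\langle A(hy),g\cdot v\rangle\,(g\cdot w)\,\delta_{hy+ga},
\qquad
g\cdot D=\bigl((g\cdot v)\otimes(g\cdot w)\bigr)\,\delta_{ga}.
\end{equation}
Fix a pixel $x$. For each $g$, exactly one $\tau$ satisfies $hy+ga=x$. Hence, by
\eqref{eq:move} and the last identity in \eqref{eq:basic},
\[
\widetilde E(A)(x)
=\sum_{g\in B_d}\langle A(x-ga),g\cdot v\rangle\,(g\cdot w)
=\sum_{g\in B_d}f_{g\cdot D}(A)(x)
=f_{\widetilde D}(A)(x).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
Repeat the proof above with $H$ in place of $B_d$ and with $M=2m+1$. The hypothesis
$M\ge N$ was used only to show that the maps $E$ span all linear maps. Without it, they
span the maps whose matrix entries from pixel $y$ to pixel $x$ vanish unless $x=y+a$ in
$X$ for some $a\in Q$. These are the $m$-local linear maps. By \eqref{eq:move}, the map
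$h\cdot E$ has the same form as $E$, with offset $ga\in Q$, so $X\rtimes H$ preserves this
space. Lemma~\ref{lem:sum} applies to it, and the computation of \eqref{eq:key} is
unchanged.
\end{proof}

\section{Mathematical details of related work}\label{app:related}

Nothing in this appendix is used in the proofs.

\subsection{The original statement and proof}\label{app:original}

The proof in \cite{gregory} establishes five properties of convolution and contraction,
three lemmas, and the translation-only case by a dimension count. It then argues the two
implications separately.

Its last step uses \cite[Lemma~2]{gregory}, which asserts that $f_C$ determines $C$.
That lemma fails when $M>N$. Take $d=1$, $N=2m$, $M=N+1$ and the scalar filter
$C=\delta_m-\delta_{-m}$. Then
\[
f_C(A)(x)=A(x-m)-A(x+m)=0 .
\]
So $f_C$ is equivariant, although the reflection sends $C$ to $-C$. For even $N$ it is
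therefore not true that every filter representing an equivariant map is isotropic. The
theorem asserts only that some such filter is, and the original proof can be repaired by
an additional averaging step.

The printed choice $M=N$ for even $N$ cannot be rescued by allowing an even-sided window
of consecutive offsets. Those offsets are distinct modulo $N$, so the identity map on
scalar images would need a filter with exactly one nonzero pixel. Inversion through the
center of an even-sided array fixes no pixel, so that filter is not isotropic. One could
instead index filters by $X$ itself, with $g$ acting by $a\mapsto ga$ modulo $N$. Our
proof covers that reading word for word, with $Q$ replaced by $X$.

\subsection{The kernel-constraint proof}

Let $\rho$ and $\rho'$ denote the actions of $B_d$ on input and output tensors. Adapted to
Theorem~\ref{thm:main}, the argument of \cite{weiler} has five steps.
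\begin{enumerate}
\item Write $f(A)(x)=\sum_y\kappa(x,y)A(y)$ with a matrix-valued kernel $\kappa$.
\item Expand both sides of the equivariance equation, change variables, and use uniqueness
of $\kappa$ to obtain the equivalent constraint
$\kappa(hx,hy)=\rho'(g)\kappa(x,y)\rho(g)^{-1}$.
\item Solve the translation part of the constraint. This leaves a one-point kernel $K$ on
$X$ with $K(gz)=\rho'(g)K(z)\rho(g)^{-1}$.
\item Identify matrices with tensors, so that the remaining constraint becomes isotropy.
\item Pass between kernels on $X$ and filters on $Q$ in both directions, checking that
isotropy survives. For even $N$, a pixel with $r$ coordinates equal to $N/2$ corresponds
to $2^r$ offsets, among which its value must be shared symmetrically.
\end{enumerate}
Reading $K$ off from the response to an impulse shortens steps 1--3, but it leaves steps 4
and 5 and requires a separate check of the converse.

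In our proof, step 1 survives as the fact that matrix units span, and step 4 survives as
\eqref{eq:basic}. Steps 2 and 3 give way to Lemma~\ref{lem:sum} and the evaluation of the
single sum \eqref{eq:key}, so no constraint is derived or solved. Step 5 has no
counterpart.

\end{document}
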